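# Closed Form Solutions of Combinatorial Graph Laplacian Estimation from a Single Sample, and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph for signal processing often has to be learned from just one signal. Lu and Ortega gave a closed form for the penalized maximum likelihood graph Laplacian when the topology is a tree. We determine how far acyclicity can be relaxed for one sample and a positive penalty. When all pairs of nodes may be connected, we give the optimal edge set and the optimal weights explicitly. After sorting the sample and linear-time preprocessing, each weight takes a constant number of arithmetic operations. We then prove a converse. For one sample, a connected topology admits a solution by arithmetic and comparisons exactly when each of its blocks is complete. It admits a solution by radicals exactly when each block is complete or has at most four nodes. With two samples, the complete topology on five or more nodes has no solution by radicals. Finally, for one sample on the complete topology, the rescaled tree weights have asymptotically the smallest worst-case objective error among weights that are a function of pairwise signal differences.

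## 1. Introduction

Graph signal processing derives its transforms and filters from a weighted graph, so their quality depends on how that graph is chosen. In adaptive image filtering, the graph is built from the signal to be filtered, and no other data may be available.

A standard way to choose the graph is to fit a Gaussian Markov random field whose precision matrix is a combinatorial graph Laplacian (CGL) [2]. Given samples $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^n$ with $\mathbf S=\frac1N\sum_i\mathbf x_i\mathbf x_i^T$, one solves

$$\underset{\mathbf L\in\mathbb L(\mathcal E)}{\text{minimize}}\quad-\log|\mathbf L|_\dagger+\operatorname{trace}(\mathbf L\mathbf S)+\alpha\|\mathbf L\|_{1,\text{off}}.\tag{1}$$

Here $|\cdot|_\dagger$ is the pseudo-determinant, and $\mathbb L(\mathcal E)$ consists of the CGLs of connected graphs with nonnegative weights on the allowed edges $\mathcal E$. We assume $\alpha>0$ throughout. Lu and Ortega [1] proved that, if $\mathcal E$ is a tree, the optimal weights are

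$$w_{st}=\frac1{d_{st}},\qquad d_{st}=\frac1N\sum_{i=1}^N\big(\mathbf x_i(s)-\mathbf x_i(t)\big)^2+2\alpha.\tag{2}$$

They noted that this works even for $N=1$. For image denoising, they used that case as an approximation on topologies with cycles.

This leaves two questions. 1) Can the single-sample problem be solved exactly on large topologies with cycles? 2) If so, on which ones? Our contributions are as follows.

- Firstly, we solve (1) for $N=1$ on the complete topology (Theorem 1). Nodes with values $x_s\le x_t$ are joined in the optimal graph if and only if
$$\sum_{i:\;x_s<x_i<x_t}(x_i-x_s)(x_t-x_i)<\alpha,$$
and their weight is an explicit rational expression.
- Secondly, we classify the topologies with a single-sample closed form, with or without radicals (Theorem 2). We also show that a second sample rules out radicals on the complete topology with $n\ge5$ (Theorem 3).
- Finally, for $N=1$ on the complete topology, we show that weights of the form $f(|x_s-x_t|)$ lose $(1-o(1))\,n\log n$ in the objective in the worst case. A rescaling of (2) matches this bound (Theorem 4).

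Closed forms for related estimators require a favorable thresholded covariance matrix. For the graphical Lasso, they cover acyclic [4] and chordal [5] patterns under further conditions. For M-matrix estimation, they cover the bridges of the pattern [6].

The closest results concern Laplacians whose weights may be negative. There the estimate is rational on every prescribed chordal graph [7, 8, 9], while the $n$-cycle has algebraic degree $2^{n-1}-n$ [8]. These results do not solve (1), because the sign constraints select an unknown subgraph, which need not be chordal. Once the support is known, our weight formula is an instance of the chordal formula. What is new is the support, together with the proof that all the optimality inequalities hold for every sample.

It is known that a large $\alpha$ makes the solution of (1) a complete graph [10]. For one sample, Theorem 1 gives the value of $\alpha$ at which each edge enters. One-dimensional data are studied under a different objective in [11]. Galois groups have been used before to exclude closed form estimators, for example in [14]. Here the obstructions must be found within the small family of costs that one or two samples can produce.

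Section 2 recalls the optimality conditions. Section 3 derives the closed form, Section 4 gives its limits, and Section 5 concludes. The algebraic proofs are in the Appendix.

## 2. Preliminaries

Let $(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes, and put $\mathbf K=\mathbf S+\alpha\mathbf I$. The cost in (2) and the effective resistance are

$$d_{st}=(\mathbf e_s-\mathbf e_t)^T\mathbf K(\mathbf e_s-\mathbf e_t),\qquad R_{st}=(\mathbf e_s-\mathbf e_t)^T\mathbf L^\dagger(\mathbf e_s-\mathbf e_t).$$

Problem (1) is the minimization over $\mathbf w\ge\mathbf 0$ of

$$\mathcal J(\mathbf w)=-\log\det(\mathbf L+\mathbf 1\mathbf 1^T/n)+\sum_{e\in\mathcal E}w_ed_e.\tag{3}$$

This function is strictly convex and has compact sublevel sets. Its minimizer $\mathbf w^*$ is therefore unique and depends continuously on the costs. Since $\partial\mathcal J/\partial w_e=d_e-R_e$, nonnegative weights with connected support are optimal if and only if [3]

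$$R_e\le d_e\ \text{ for all }e\in\mathcal E,\qquad R_e=d_e\ \text{ whenever }w_e>0.\tag{4}$$

A *block* is a bridge or a maximal 2-connected subgraph. By the matrix-tree theorem, the determinant in (3) is $n$ times the weighted count of spanning trees. This count factors over the blocks, so each block can be solved separately.

## 3. Single-Sample Graph Weight Estimation

In this section $N=1$ and the topology is complete. We number the nodes so that $x_1\le\dots\le x_n$, with ties allowed, and write $y_\pm=\max(\pm y,0)$. We construct a candidate in Section 3.1, prove that it is optimal in Section 3.2, and evaluate it on an example in Section 3.3.

### 3.1. Representation of CGL with Prediction Vectors

Define

$$\Theta(p,q)=\sum_{i=1}^n(x_i-p)_+(q-x_i)_+.$$

This function is nonincreasing in $p$ and nondecreasing in $q$, and strictly so where it is positive. For $s<t$, write

$$s\sim t\quad\Longleftrightarrow\quad\Theta(x_s,x_t)<\alpha.\tag{5}$$

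Consecutive nodes are always related. If $s\sim t$, then any two nodes of the index interval $[s,t]$ are related. Thus $t$ and its neighbors form an interval $[a_t,b_t]$, whose endpoints are nondecreasing in $t$.

For $t\ge2$, let

$$g_t(y)=\alpha-\sum_{i=a_t}^{t-1}(x_i-y)(x_t-x_i),\qquad m_t=\sum_{s=a_t}^{t-1}g_t(x_s),\qquad M_t=m_t+g_t(x_t).\tag{6}$$

The function $g_t$ is affine, with slope $\kappa_t=\sum_{i=a_t}^{t-1}(x_t-x_i)\ge0$. We have $g_t(x_s)=\alpha-\Theta(x_s,x_t)$ for $s=a_t$, and also for $s=a_t-1$ if $a_t>1$. Hence

$$g_t(x_s)>0\quad\Longleftrightarrow\quad s\ge a_t.\tag{7}$$

The numbers $\beta_{ts}=g_t(x_s)_+/m_t$, for $s<t$, are therefore probabilities supported on $[a_t,t-1]$. We define the prediction vectors

$$\mathbf v_t=\mathbf e_t-\sum_{s<t}\beta_{ts}\mathbf e_s.$$

By triangularity, $\mathbf v_2,\dots,\mathbf v_t$ form a basis of the zero-sum vectors supported on $[1,t]$.

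Next we compute $\mathbf K\mathbf v_t$. With both indices running over $[a_t,t-1]$,

$$m_t\,\mathbf x^T\mathbf v_t=\sum_sg_t(x_s)(x_t-x_s)=\alpha\kappa_t-\sum_{s,i}(x_i-x_s)(x_t-x_i)(x_t-x_s)=\alpha\kappa_t,$$

because the last summand is antisymmetric in $s$ and $i$. Now use $\mathbf K=\mathbf x\mathbf x^T+\alpha\mathbf I$ and $\kappa_t(x_t-x_s)=g_t(x_t)-g_t(x_s)$. For $s<t$ we get

$$(\mathbf e_t-\mathbf e_s)^T\mathbf K\mathbf v_t=\frac{\alpha}{m_t}\big(M_t+g_t(x_s)_-\big).\tag{8}$$

Averaging with the weights $\beta_{ts}$ gives $\mathbf v_t^T\mathbf K\mathbf v_t=\alpha M_t/m_t$. Our candidate is

$$\mathbf L=\sum_{t=2}^n\frac{\mathbf v_t\mathbf v_t^T}{\mathbf v_t^T\mathbf K\mathbf v_t}.\tag{9}$$

This is the tree solution of [1], with the $n-1$ incidence vectors replaced by prediction vectors. It is positive semidefinite, and its kernel is spanned by $\mathbf 1$. For $s<t$, the weight $w_{st}=-L_{st}$ is zero unless $s\sim t$, in which case

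$$w_{st}=\frac1\alpha\left[\frac{g_t(x_s)}{M_t}-\sum_{r=t+1}^{b_s}\frac{g_r(x_s)\,g_r(x_t)}{m_rM_r}\right].\tag{10}$$

### 3.2. Closed Form Solution

By (4), it suffices to show that $R_{st}\le d_{st}$ for all pairs, with equality for $s\sim t$, and that (10) is positive.

**The resistance inequalities.** Let $\mathbf E$ be the symmetric matrix with entries $E_{st}=d_{st}-R_{st}$ and zero diagonal. For zero-sum vectors $\mathbf f,\mathbf f'$,

$$\mathbf f^T\mathbf E\mathbf f'=-2\,\mathbf f^T(\mathbf K-\mathbf L^\dagger)\mathbf f'.$$

Since the prediction vectors are linearly independent, (9) gives $\mathbf v_r^T\mathbf L^\dagger\mathbf v_t=0$ for $r\ne t$, and $\mathbf v_t^T\mathbf L^\dagger\mathbf v_t=\alpha M_t/m_t$. For $s<t$, the vector $\mathbf e_t-\mathbf e_s-\mathbf v_t$ lies in the span of $\mathbf v_2,\dots,\mathbf v_{t-1}$. Hence $(\mathbf e_t-\mathbf e_s)^T\mathbf L^\dagger\mathbf v_t=\alpha M_t/m_t$.

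Take $\mathbf f=\mathbf e_t-\mathbf e_s$ and $\mathbf f'=\mathbf v_t$, and apply (8). With $\gamma_t=\sum_{j<t}\beta_{tj}E_{jt}$, this yields

$$E_{st}=\sum_{j<t}\beta_{tj}E_{sj}+\frac{2\alpha}{m_t}\,g_t(x_s)_--\gamma_t.\tag{11}$$

Assume inductively that, on the nodes $1,\dots,t-1$, the entries of $\mathbf E$ are nonnegative and vanish on related pairs. The nodes of $[a_t,t-1]$ are pairwise related, so (11) gives $E_{st}=-\gamma_t$ for $s$ in this interval. Averaging with $\beta_{ts}$ gives $\gamma_t=-\gamma_t$, so $\gamma_t=0$. Therefore $E_{st}=0$ for $s\sim t$, and (11) shows that $E_{st}\ge0$ for every $s<t$. This completes the induction.

**A sliding window identity.** For a nonempty index interval $I$, put

$$\mathbf A_I=\begin{pmatrix}0&0\\0&\alpha\end{pmatrix}+\sum_{i\in I}\begin{pmatrix}1&x_i\\x_i&x_i^2\end{pmatrix},$$

$$H_I(y,y')=(1,y)\,\mathbf A_I^{-1}(1,y')^T=\frac{\alpha+\sum_{i\in I}(x_i-y)(x_i-y')}{\det\mathbf A_I}.$$

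This is the ridge regression kernel used in the matting Laplacian [12] and the guided filter [13].

The first row of $\mathbf A_I$ is $\sum_{s\in I}(1,x_s)$, so $\sum_{s\in I}H_I(x_s,y')=1$. For both $I=[a_r,r-1]$ and $I=[a_r,r]$, the numerator of $H_I(y,x_r)$ is $g_r(y)$. The two determinants are thus $m_r$ and $M_r$. The Sherman–Morrison formula gives

$$H_{[a_r,r-1]}(y,y')-H_{[a_r,r]}(y,y')=\frac{g_r(y)g_r(y')}{m_rM_r}.\tag{12}$$

Define the mirror images of (6) by

$$\tilde g_s(y)=\alpha-\sum_{i=s+1}^{b_s}(y-x_i)(x_i-x_s),\qquad\tilde m_s=\sum_{i=s+1}^{b_s}\tilde g_s(x_i),\qquad\tilde M_s=\tilde m_s+\tilde g_s(x_s).$$

In the same way, for $s<n$,

$$H_{[s+1,b_s]}(y,y')-H_{[s,b_s]}(y,y')=\frac{\tilde g_s(y)\tilde g_s(y')}{\tilde m_s\tilde M_s}.\tag{13}$$

Fix $t\ge2$. We move a window $[i,j]$ from $[a_t,t]$ to $[t,b_t]$ by appending $j+1$ if $j<b_i$, and removing $i$ otherwise. Throughout, $b_{i-1}\le j\le b_i$, where $b_0=0$. Consequently, each $r\in[t+1,b_t]$ is appended to the window $[a_r,r-1]$, and each $s\in[a_t,t-1]$ is removed from the window $[s,b_s]$.

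Summing (12) and (13) along the way and setting $y'=x_t$, we obtain two expressions for one affine function:

$$\ell(y):=\frac{g_t(y)}{M_t}-\sum_{r=t+1}^{b_t}c_r\,g_r(y)=\frac{\tilde g_t(y)}{\tilde M_t}-\sum_{s=a_t}^{t-1}\tilde c_s\,\tilde g_s(y).\tag{14}$$

The coefficients $c_r=g_r(x_t)/(m_rM_r)$ and $\tilde c_s=\tilde g_s(x_t)/(\tilde m_s\tilde M_s)$ are positive, by (7) and its mirror image.

**Positivity of the weights.** We first show that $\ell(x_t)>0$. By (5), node $t$ is related to all nodes that carry the next smaller or the next larger value.

Suppose that $x_t>x_1$. Then $\kappa_t>0$, and $g_t$ has a unique zero $p_t$. By (7), $x_s>p_t$ exactly when $s\ge a_t$, so $\Theta(p_t,x_t)=\alpha$. The monotonicity of $\Theta$ now gives $p_r\ge p_t$ for $r>t$, with strict inequality if $x_r>x_t$. The first expression in (14) shows that $\ell(p_t)\ge0$, with strict inequality if $x_t<x_n$.

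Symmetrically, if $x_t<x_n$, then $\tilde g_t$ has a zero $q_t>x_t$, and the second expression shows that $\ell(q_t)\ge0$. There are three cases.

- If $x_1<x_t<x_n$, then $p_t<x_t<q_t$, and so $\ell(x_t)>0$.
- If $x_1<x_t=x_n$, then $\tilde g_t$ is constant, and the second expression in (14) is strictly increasing. Thus $\ell(x_t)>\ell(p_t)\ge0$. The case $x_1=x_t<x_n$ is symmetric.
- If all values are equal, then $\ell(x_t)=\frac1t-\sum_{r=t+1}^n\frac1{r(r-1)}=\frac1n$.

Now consider the concave function

$$\phi(y)=\frac{g_t(y)}{M_t}-\sum_{r=t+1}^{b_t}c_r\,g_r(y)_+.$$

By (7) and (10), $\alpha w_{st}=\phi(x_s)$ for $s\in[a_t,t-1]$, and $\phi(x_t)=\ell(x_t)>0$. This settles the case $x_s=x_t$. Otherwise $p_t<x_s<x_t$. Since $p_r\ge p_t$ for $r>t$, we have $\phi(p_t)=0$, and concavity gives $\phi(x_s)>0$.

We have proved the following.

**Theorem 1.** *Let $N=1$ and $\alpha>0$, and let the topology be complete. For every sample $x_1\le\dots\le x_n$, the solution of (1) is the matrix (9). A pair $s<t$ has positive weight if and only if $\Theta(x_s,x_t)<\alpha$, and its weight is then given by (10).*

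The optimal graph is thus a proper interval graph, and it never loses an edge as $\alpha$ grows. For distinct values, it is the sorted path exactly when $\alpha\le\min_i(x_i-x_{i-1})(x_{i+1}-x_i)$. It is complete exactly when $\alpha>\Theta(x_1,x_n)$.

The solution can be computed as follows.

1. Sort the sample, and form the prefix sums of $x_i$ and $x_i^2$.
2. Find all $a_t$ and $b_t$ in one sweep, and compute (6) from the prefix sums.
3. Form prefix sums over $r$ of the coefficients of the polynomial $g_r(y)g_r(y')/(m_rM_r)$.

After sorting, these steps take $O(n)$ arithmetic operations and comparisons. Any weight (10) then takes $O(1)$ more.

### 3.3. Case Study: Ramp Signals

Let $x_i=i$ and $\alpha=(k^3-k)/6$ for an integer $k\ge2$. With $j=t-s$, we have $\Theta(s,t)=(j^3-j)/6$, so $s\sim t$ exactly when $j<k$. For $r\ge k$,

$$g_r(y)=\tbinom k2(y-r+k),\qquad m_r=\tbinom k2^2,\qquad M_r=\tbinom k2\tbinom{k+1}2.$$

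Consider a pair with $0<j<k$ that is away from the ends, in the sense that $t\ge k$ and $s\le n-k+1$. Then (10) becomes

$$w_{st}=\frac1\alpha\left[\frac{2(k-j)}{k(k+1)}-\frac4{k^2(k^2-1)}\sum_{i=1}^{k-j-1}i(i+j)\right]=\frac2{3k\alpha}\left(1-\frac{j^3-j}{k^3-k}\right).$$

The optimal weights follow a truncated cubic of width about $(6\alpha)^{1/3}$. In contrast, (2) gives a heavy-tailed kernel of width $(2\alpha)^{1/2}$.

## 4. Limits of Closed Form Constructions

### 4.1. Other Topologies and More Samples

Fix $N$. We call a topology *rational* if its optimal weights are rational for all rational samples and all rational $\alpha>0$. We call it *solvable* if, for all such inputs, the optimal weights are expressible by radicals over $\mathbb Q$.

For a topology that is not solvable, no finite procedure built from rational constants, arithmetic, comparisons and root extraction can solve (1) on all inputs. This holds however many cases the procedure distinguishes.

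**Theorem 2.** *Let $N=1$. A connected topology is*

1. *rational if and only if every block is complete;*
2. *solvable if and only if every block is complete or has at most four nodes.*

In the first case, the solution is Theorem 1 applied to each block. Trees are the special case in which every block is one edge. On the other hand, a rectangular pixel grid of size at least $2\times3$ is not solvable. Neither is a complete graph on at least five nodes with one edge forbidden.

The restriction to one sample in Theorem 1 is also necessary.

**Theorem 3.** *For every $N\ge2$, the complete topology on $n$ nodes is solvable if and only if $n\le4$.*

Both theorems are proved in the Appendix.

### 4.2. Error Bound for Kernel Weights

The weight (10) depends on values other than $x_s$ and $x_t$. The next result measures the cost of using a kernel of their difference instead. The kernel may be chosen with full knowledge of the sample.

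**Theorem 4.** *Let $N=1$ and $\alpha>0$, and let the topology be complete. For every sample, the weights $w_{st}=2/(n\,d_{st})$ satisfy*

$$\mathcal J(\mathbf w)-\mathcal J(\mathbf w^*)\le(n-1)\log(n/2).$$

*For every large $n$, there is a sample on which all weights of the form $w_{st}=f(|x_s-x_t|)$, with $f\ge0$ arbitrary, satisfy*

$$\mathcal J(\mathbf w)-\mathcal J(\mathbf w^*)\ge n\log n-O(n\log\log n).$$

*Proof.* Every connected weighted graph has $w_eR_e\le1$ and $\sum_ew_eR_e=n-1$. By (4), $w_e^*\le1/d_e$ and $\sum_ew_e^*d_e=n-1$. The weights $w_e=2/(nd_e)$ have the same total cost, and $\mathbf w^*\le(n/2)\mathbf w$. The matrix-tree theorem gives the upper bound.

For the lower bound, let $k=\lceil\log n\rceil$. Split the nodes into groups of size $k$ and one large group of size $B$, where $n/k\le B<n/k+k$. Give the groups the values $0,\Lambda,2\Lambda,\dots$, where $\Lambda=n\sqrt\alpha$. The sorted path has at most $n/k$ edges of cost $\alpha(n^2+2)$, and its other edges have cost $2\alpha$. Using (2) on this path gives

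$$\mathcal J(\mathbf w^*)\le(n-1)\log\alpha+O(n).$$

Now take kernel weights with finite objective. Rescaling them so that $\sum_ew_ed_e=n-1$ does not increase $\mathcal J$. The large group then forces $f(0)\le n/(\alpha B(B-1))$. The edges between different groups have total weight at most $1/(\alpha n)$.

Weighted degrees are therefore $O(k/\alpha)$ in the large group and $O(k^3/(\alpha n))$ elsewhere. Hadamard's inequality, applied to a principal cofactor of $\mathbf L$, gives

$$\mathcal J(\mathbf w)\ge(n-1)\log\alpha+(n-B)\log n-O(n\log k).$$

Since $B\log n=O(n)$, the claim follows. ∎

## 5. Conclusion

For one sample and a positive penalty, CGL estimation on the complete topology has an exact closed form, which determines the edge set as well as the weights. Applied block by block, it covers every topology whose single-sample solution is rational. Allowing radicals adds only the blocks on four nodes. With two samples, radicals already fail on the complete graph with five nodes. These results concern the optimization problem. We have not evaluated the exact weights in denoising.

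## 6. Appendix

We prove Theorems 2 and 3. Let $\mathbf p_s\in\mathbb R^N$ collect the sample values at node $s$. After rescaling $\alpha$ and the weights by rational factors, we may assume $d_{st}=\|\mathbf p_s-\mathbf p_t\|^2+2\alpha$.

### 6.1. Auxiliary Results

**Lemma 1.** *Let $\mathcal H$ be a connected induced subgraph of a connected topology. Any assignment of distinct rational points to the nodes of $\mathcal H$ extends to rational points on all nodes, without changing the optimal weights on $\mathcal H$.*

*Proof.* Add the other nodes one at a time, each adjacent to an earlier node. For a new node $v$, choose a rational vector $\mathbf y$ whose inner products with the earlier points are distinct. Let $a$ be the earlier neighbor of $v$ with the largest inner product.

Put $\mathbf p_v=\Lambda\mathbf y$ and $w_{va}=1/d_{va}$, and give the other new edges weight zero. The old resistances do not change. For any other earlier neighbor $b$, we have $R_{vb}=d_{va}+R_{ab}$, while $d_{vb}-d_{va}\to\infty$ as $\Lambda\to\infty$. For large rational $\Lambda$, condition (4) holds and the points remain distinct. ∎

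Fix a node $o$. The inverse of $\mathbf L$ with row and column $o$ removed is the matrix

$$\Sigma_{st}=\tfrac12(R_{so}+R_{to}-R_{st}).\tag{15}$$

For a node set $I\ni o$, let $\Gamma_I$ be the determinant of (15) restricted to $I\setminus\{o\}$. It is a polynomial in the resistances within $I$, and it does not depend on the choice of $o\in I$. Differentiating the determinant gives

$$\partial\log\Gamma_{\mathcal V}/\partial R_{st}=w_{st}.\tag{16}$$

We use the following form of the usual clique and separator identity; compare [9, 15].

**Lemma 2.** *Let $\mathcal V$ be the disjoint union of $A$ and $\{c_1,\dots,c_k\}$, with zero weights between the $c_i$. For distinct $a,b\in A$,*

$$w_{ab}=\frac{\partial}{\partial R_{ab}}\log\frac{\prod_i\Gamma_{A\cup\{c_i\}}}{\Gamma_A^{\,k-1}}.$$

*Proof.* Eliminating $c_i$ by a Schur complement preserves the remaining resistances. It adds to $w_{ab}$ an amount $\eta_i$, which is unaffected by eliminating the other $c_j$. Apply (16) to the reduced networks. The right side becomes

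$$\sum_i\Big(w_{ab}+\sum_{j\ne i}\eta_j\Big)-(k-1)\Big(w_{ab}+\sum_j\eta_j\Big)=w_{ab}.\qquad∎$$

We also need two standard facts about a polynomial $P\in\mathbb Q[\omega][z]$ with a vector of parameters $\omega$.

- *Specialization* [16, Ch. VII, §2]. Restrict $\omega$ to a rational point or rational hyperplane on which the leading coefficient is not identically zero. The Galois group of the restriction is a subquotient of that of $P$. If the restriction is irreducible, then $P$ is irreducible over $\mathbb Q(\omega)$. Likewise, for an integer polynomial, the factor degrees of a squarefree, degree-preserving reduction modulo a prime form a cycle type in its Galois group.
- *Hilbert irreducibility* [17, Ch. 3]. The rational points at which $P$ keeps its degree and its Galois group, as a permutation group, are dense in the real parameter space.

A transitive subgroup of $S_5$ whose order is divisible by 3 is $A_5$ or $S_5$. This gives the criterion we will use.

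**Lemma 3.** *Let $P$ be an irreducible quintic over $\mathbb Q(\omega)$ whose Galois group has order divisible by 3. Suppose that, on a nonempty open set of real parameters, some rational function over $\mathbb Q$ of the optimal weights is a root of $P$. Then, on a dense set of rational points of this open set, some optimal weight is not expressible by radicals.*

In each application below, the node points are distinct on a dense open set of parameters. We can therefore follow Lemma 3 with Lemma 1.

### 6.2. Blocks with at Most Four Nodes

Suppose that the optimal support is a cycle of length $k$. Put $r_e=1/w_e$, $\rho=\sum_er_e$ and $z=4/\rho$. Condition (4) reads $d_e=r_e(1-r_e/\rho)$. Hence the numbers $\tau_e=1-2r_e/\rho$ satisfy

$$\tau_e^2=1-zd_e,\qquad\sum_e\tau_e=k-2.\tag{17}$$

We claim that every topology on at most four nodes is solvable, for every $N$. The optimum is also optimal for its own support. Each block of that support is complete, or $K_4$ minus an edge, or a 4-cycle.

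- For a complete block, (4) and (15) give the weights rationally.
- For $K_4$ minus the edge $st$, the determinant $\Gamma$ has degree exactly two in $R_{st}$. Then (16) with $w_{st}=0$ is a linear equation for the only unknown resistance.
- For a 4-cycle, $z$ is a nonzero root of $\prod_\pm\big(2+\sum_e\pm\sqrt{1-zd_e}\big)$, where the product is over all 16 sign choices. This is a polynomial of degree at most 8. It is nonzero, because each factor has the form $c\sqrt{-z}+2+o(1)$ as $z\to-\infty$. Four factors vanish at $0$. Thus $z$ has degree at most 4 over $\mathbb Q$, and (17) gives the weights by radicals.

This proves the claim. Together with Theorem 1, it proves all the "if" statements of Theorems 2 and 3.

A noncomplete block on four nodes is a cycle $a,c,b,c'$, possibly with the chord $ab$. Give these nodes the values $0,1,3,2$, and take $\alpha=1$. The cycle costs alternate between 3 and 6. They equal the effective resistances when $r_e$ alternates between $2\sqrt3$ and $6+2\sqrt3$. Moreover, $R_{ab}=3+2\sqrt3<11=d_{ab}$, so these irrational weights are optimal. By Lemma 1, no topology with such a block is rational.

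### 6.3. Reduction to Three Subgraphs

To finish Theorem 2, we must show that a noncomplete block with at least five nodes prevents solvability.

**Lemma 4.** *Every noncomplete 2-connected graph with at least five nodes has an induced subgraph of one of these types.*

- **(K)** *The graph $K_{2,3}$ with parts $\{a,b\}$ and $\{c_0,c_1,c_2\}$, possibly with the edge $ab$.*
- **(W)** *The wheel with hub $o$ and rim $a,c_1,b,c_2$, possibly with the edge $ab$.*
- **(C)** *A cycle of length at least five, possibly with chords, having a node $c$ that meets no chord.*

*Proof.* Suppose that deleting some node $c$ and its neighbors leaves a component $Q$ with at least two nodes. All edges leaving $Q$ end at neighbors of $c$. Two of these edges are disjoint, since otherwise one node would meet them all and be a cut node. These two edges, a path in $Q$, and $c$ form a cycle of type (C).

Otherwise, the nonneighbors of each node are pairwise nonadjacent, so the graph is complete multipartite. If a part has at least three nodes, then 2-connectivity supplies two nodes outside it, and we get (K). If all parts have at most two nodes, then a nonadjacent pair $c_1,c_2$ and any three other nodes give (W). ∎

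### 6.4. Types (K) and (W)

**Type (K).** Give $a,b,c_0,c_1,c_2$ the values $-h,h,0,y_1,y_2$, and let $\omega=(h,y_1,y_2,\alpha)$.

At $\omega=(1,0,0,1)$, put weight $2/9$ on each edge of $K_{2,3}$. Then $R_e=3=d_e$ on these edges, and $R_{ab}=3<6=d_{ab}$. By (4) and continuity, the optimal support is $K_{2,3}$ for all nearby $\omega$.

Put $z=R_{ab}/4$, so that $\Gamma_{\{a,b\}}=4z$. For a node $c_i$ with value $y$, substituting $R_e=d_e$ gives

$$\Gamma_{\{a,b,c_i\}}=-4Q_y(z),\qquad Q_y(z)=z^2-(h^2+y^2+2\alpha)z+h^2y^2.$$

Let $T=(z-h^2-2\alpha)\,Q_{y_1}Q_{y_2}$. By Lemma 2 and $w_{ab}=0$, the number $z$ is a root of the quintic $P=zT'-T$.

The Galois group of $P$ can be examined at any parameter value, whatever the optimal support is there. At $\omega=(1,1,2,1)$ we have $T=(z-3)(z^2-4z+1)(z^2-7z+4)$, and

$$P/2=2z^5-21z^4+66z^3-61z^2+6.$$

Modulo 7, this polynomial has no linear or quadratic factor, so it is irreducible. Modulo 5, its factorization into irreducibles is $2(z^2-2)(z^3+2z^2+1)$. Lemma 3 applies.

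**Type (W).** Give $a,b,o,c_1,c_2$ the values $-h,h,0,y_1,y_2$, with the same parameters $\omega$.

At $\omega=(\sqrt{6/5},0,0,1)$, put weight $1/6$ on the rim, $1/12$ on $oa$ and $ob$, and $1/3$ on $oc_1$ and $oc_2$. The effective resistances on these edges are $16/5$, $16/5$ and $2$, which equal the costs. Also $R_{ab}=24/5<34/5=d_{ab}$. The optimal support is therefore the wheel for all nearby $\omega$.

Put $z=R_{ab}/2$, $A=\{a,b,o\}$ and $\Gamma_i=\Gamma_{A\cup\{c_i\}}$. After substituting $R_e=d_e$ on the wheel, each of $\Gamma_A,\Gamma_1,\Gamma_2$ is quadratic in $z$. By Lemma 2, $z$ is a root of

$$P=\Gamma_A(\Gamma_1\Gamma_2)'-\Gamma_A'\,\Gamma_1\Gamma_2.\tag{18}$$

At $\omega=(1,1,2,1)$,

$$\Gamma_A=z(6-z),\qquad\Gamma_1=-3(z^2-6z+4),\qquad\Gamma_2=-6(z^2-7z+8),$$

and hence

$$-P/18=2z^5-31z^4+156z^3-248z^2-64z+192.\tag{19}$$

Modulo 5, its factorization into irreducibles is $(z-3)(2z^4+z^2+1)$. Modulo 11, it has no root. It is therefore irreducible over $\mathbb Q$. Modulo 7, its factorization into irreducibles is $(z-1)(z-2)(2z^3+3z^2+5)$, so its Galois group contains a 3-cycle. Lemma 3 applies again.

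### 6.5. Type (C)

Let the cycle be $c,v_0,\dots,v_{\mu+1}$, where $\mu\ge2$. Assign the values

$$x_{v_j}=j\delta_0\ \ (0\le j\le\mu),\qquad x_{v_{\mu+1}}=\mu\delta_0+\delta_1,\qquad x_c=\delta_2.$$

Let $\omega=(\delta_0,\delta_1,\delta_2,\alpha)$, $\delta_3=\mu\delta_0+\delta_1-\delta_2$, and $d_i=\delta_i^2+2\alpha$. The cycle has $\mu$ edges of cost $d_0$, and one edge of each cost $d_1,d_2,d_3$.

**The support.** Consider $\omega_0=(2,2,\mu+1,1)$. A chord spanning $j\ge2$ edges of the path $v_0,\dots,v_{\mu+1}$ has cost $4j^2+2$. This exceeds the total cost $6j$ of those edges. Since effective resistance is a metric, (4) forces the chord to have weight zero.

If a cycle edge also had weight zero, the support would be a path. The effective resistance across that edge would then be the sum of all the other cycle costs, which exceeds its own cost and contradicts (4).

All these inequalities are strict, so the support is the cycle for all $\omega$ near $\omega_0$. The objective of a cycle is unchanged when its edges are permuted together with their costs. By uniqueness, edges of equal cost have equal weight.

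**The quintic.** By (17), $z=4/\rho$ is a root of

$$F(z)=\prod_\pm\Big(\mu+1\pm\mu\sqrt{1-zd_0}\pm\sqrt{1-zd_1}\pm\sqrt{1-zd_2}\pm\sqrt{1-zd_3}\Big)\in\mathbb Q[\omega][z].$$

This polynomial has degree 8. Indeed, its leading coefficient $\prod_\pm(\pm\mu\sqrt{d_0}\pm\sqrt{d_1}\pm\sqrt{d_2}\pm\sqrt{d_3})$ is not identically zero, even on the hyperplane $\delta_2=\delta_3$.

Exactly three factors vanish at $z=0$. Their derivatives there are $(\mu d_0+d_i+d_j-d_l)/2$ with $\{i,j,l\}=\{1,2,3\}$. These are nonzero polynomials, because the coefficient of $\alpha$ is $\mu+1$. Thus $P=F/z^3$ is a quintic that is not divisible by $z$.

**Irreducibility.** Consider the complex variety

$$Y=\{(\delta_0,\delta_1,\delta_2,\lambda,\sigma_0,\dots,\sigma_3):\ \sigma_i^2=\lambda-\delta_i^2,\ i=0,\dots,3\}.$$

The four polynomials $\lambda-\delta_i^2$ are irreducible and pairwise nonproportional. Their square roots therefore generate a field extension of degree 16. The coordinate ring of $Y$ is free of rank 16 over $\mathbb C[\delta_0,\delta_1,\delta_2,\lambda]$ and embeds in this field. Hence $Y$ is irreducible.

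Put $\sigma=(\mu\sigma_0+\sigma_1+\sigma_2+\sigma_3)/(\mu+1)$. On the open subset of $Y$ where $\sigma\ne0$, define

$$\alpha=(\sigma^2-\lambda)/2,\qquad z=\sigma^{-2}.$$

Then $1-zd_i=(\sigma_i/\sigma)^2$, so $F=0$. Conversely, every zero $(\omega,z)$ of $F$ with $z\ne0$ arises in this way. Take $\sigma=z^{-1/2}$, $\lambda=\sigma^2-2\alpha$ and $\sigma_i=\pm\sigma\sqrt{1-zd_i}$, with the signs determined by a vanishing factor.

The set $\{F=0,\ z\ne0\}$ is thus irreducible. It follows that $P$ is a constant times a power of one irreducible polynomial in $\mathbb C[\omega,z]$. Since its degree in $z$ is prime, $P$ is irreducible provided that it has two distinct roots for generic $\omega$.

Near $\omega_0$, one root is $4/\rho>0$. To find another, consider

$$\psi(z)=\mu\sqrt{1-zd_0}+\sqrt{1-zd_1}-\sqrt{1-zd_2}-\sqrt{1-zd_3}.$$

We have $\psi(0)=\mu-1$, and $|\psi(z)|\to\infty$ as $z\to-\infty$ for generic $\omega$. So $|\psi|=\mu+1$ at some negative $z$, which is a second root of $P$. Thus $P$ is irreducible.

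**The order of the Galois group.** On the hyperplane $\delta_2=\delta_3$, which contains $\omega_0$, the polynomial $P$ has the cubic factor

$$P_1(z)=\frac1z\prod_\pm\Big(\mu+1\pm\mu\sqrt{1-zd_0}\pm\sqrt{1-zd_1}\pm2\sqrt{1-zd_2}\Big).$$

Exactly one factor of this product vanishes at zero, and it does so to first order. Repeat the preceding argument with three square roots, using $\delta_2=(\mu\delta_0+\delta_1)/2$ and $\sigma=(\mu\sigma_0+\sigma_1+2\sigma_2)/(\mu+1)$. It shows that $P_1$ is a constant times a power of an irreducible polynomial.

On this hyperplane, the two edges at $c$ have equal weights, so $4/\rho$ is a root of $P_1$. The negative root obtained from $\psi$ is a root of $P_1$ as well. Hence $P_1$ is an irreducible cubic. By specialization, 3 divides the order of the Galois group of $P$, and Lemma 3 applies.

All three types in Lemma 4 are now covered. Lemma 1 extends each example to the full topology, which proves Theorem 2. ∎

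### 6.6. Two or More Samples

Let $N\ge2$, and take the complete topology on $a,b,o,c_1,c_2$. The parameters are now $\alpha$ and all the coordinates of the five points.

Start from $\alpha=1$ and $h^2=3/2$. In the first two coordinates, place $o$ at the origin, $a,b$ at $(\mp h,0)$, and $c_1,c_2$ at $(0,\mp h)$. Set all other coordinates to zero.

Put weight $1/12$ on the rim $a,c_1,b,c_2$ and weight $1/6$ on the four spokes. The effective resistances are 5 on the rim and $7/2$ on the spokes, which equal the costs. Both diagonals have resistance 6 and cost 8. The optimal support is therefore the wheel on an open set of parameters, and there $R_{ab}/2$ is a root of (18).

With these parameters, (18) still specializes to a multiple of (19), at $\alpha=1$ and collinear points with coordinates $-1,1,0,1,2$. By Lemma 3, the complete topology on five nodes is not solvable. Lemma 1 extends the example to every $n\ge5$, which proves Theorem 3. ∎
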